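\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{thm-restate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\Recovery}{\textup{\texttt{Recovery}}_{\textup{Rook-Codes}}}

\begin{document}
\begin{titlepage}
\title{A Pigeonhole Proof of the Fault Tolerance Lower Bound\\
for Batch Matrix Multiplication with Rook Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rook Codes allow a master to distribute $n$ matrix products among workers, some of which may fail. Such a code is specified by two sets of exponents $P=\{p_0,\dots,p_{n-1}\}$ and $Q=\{q_0,\dots,q_{n-1}\}$ for which each $p_k+q_k$ has no other representation as $p_i+q_j$. Its \emph{recovery threshold}, the number of answers that the master collects in order to interpolate, is $|P+Q|$. Censor-Hillel, Machino and Soto proved that this quantity is $\omega(n)$. Their proof combines Ruzsa's triangle inequality, the Pl\"unnecke--Ruzsa inequality, a random embedding into a cyclic group, and the triangle removal lemma.

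We give a self-contained proof of about one page that needs none of these tools and uses only counting. One popular sum yields many rectangles in $(P+Q)\times(P+Q)$. We choose among them in rounds and show that each round covers a substantial new area, so that the square must be large. The proof works in every abelian group and gives $|P+Q|=\Omega\bigl(n(\log^* n)^{1/5}\bigr)$.
\end{abstract}

\thispagestyle{empty}
\end{titlepage}

\setcounter{page}{1}

\section{Introduction}
\label{sec:introduction}

When a master hands out a large computation to many workers, some of the answers may never arrive. Coding the inputs lets the master finish with whichever answers come first, provided that there are enough of them. The number that it needs is called the \emph{recovery threshold}~\cite{yma17}. We consider batch matrix multiplication, where the inputs are $n$ pairs of matrices $(A_i,B_i)$, of the same shapes for all $i$, and the outputs are the $n$ products $A_iB_i$.

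\medskip\noindent\textbf{\underline{Rook Codes.}}
In the scheme of~\cite{sl20,sfsl22}, the master fixes non-negative integer exponents $P=\{p_0,\dots,p_{n-1}\}$ and $Q=\{q_0,\dots,q_{n-1}\}$ and forms
$$\tilde A(x)=\sum_{i\in[n]}A_ix^{p_i},\qquad \tilde B(x)=\sum_{j\in[n]}B_jx^{q_j},$$
where $[n]=\{0,\dots,n-1\}$. Each worker evaluates the product $\tilde A(x)\tilde B(x)$ at a point of its own. This product has one unknown coefficient for each element of the sumset $P+Q$, so the master interpolates it from $|P+Q|$ suitable evaluations. The matrix $A_kB_k$ can be read off as the coefficient of $x^{p_k+q_k}$ as long as no other term lands on that exponent.

\begin{property}[Decodability]
\label{property:decodability}
If $i,j,k\in[n]$ and $p_i+q_j=p_k+q_k$, then $i=j=k$.
\end{property}

A \emph{Rook Code} is a choice of exponents with this property. As in~\cite{cms23}, we take its recovery threshold to be $|P+Q|$, and we write $\Recovery(n)$ for the minimum of $|P+Q|$ over all Rook Codes for $n$ products.

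\medskip\noindent\textbf{\underline{Why is the threshold super-linear?}}
Censor-Hillel, Machino and Soto~\cite{cms23} observed that Behrend's progression-free sets~\cite{behrend} give $\Recovery(n)\le ne^{O(\sqrt{\log n})}$. Their main theorem is that $\Recovery(n)=\omega(n)$. To prove it, they bound $|P+Q-P-Q|$ using Ruzsa's triangle inequality and the Pl\"unnecke--Ruzsa inequality. They then move a constant fraction of the exponents into a small cyclic group by a random dilation, build a tripartite graph there, and apply the triangle removal lemma. That lemma is itself usually derived from Szemer\'edi's regularity lemma.

\medskip
\noindent\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}{%
\textbf{Question:} Does the super-linear lower bound have a short proof from first principles?}}

\subsection{Our Contribution}

We give such a proof. It relies on no outside result.

\medskip\noindent\textbf{\underline{Lower Bound.}}
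The statement that we reprove is the following.

\begin{theorem}[Lower Bound~\cite{cms23}]
\label{thm:codes}
$\Recovery(n)=\omega(n)$.
\end{theorem}

In~\cite{cms23}, it is deduced from a theorem on sets of integers that contain $0$. We prove that theorem for arbitrary subsets of an abelian group, with an explicit bound. Here $\log^*n$ is the number of times that $\log_5$ must be applied to $n$ to reach a value of at most $1$.

\begin{restatable}{theorem}{ThmSumset}
\label{thm:sumset}
Let $P=\{p_0,\dots,p_{n-1}\}$ and $Q=\{q_0,\dots,q_{n-1}\}$ be $n$-element subsets of an abelian group that satisfy Property~\ref{property:decodability}. Then
$$|P+Q|\ \ge\ n\left(\frac{\log^* n}{54}\right)^{1/5}.$$
In particular, $|P+Q|=\omega(n)$, uniformly in $P$, $Q$ and the group.
\end{restatable}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:codes} given Theorem~\ref{thm:sumset}}]
Apply Theorem~\ref{thm:sumset} in $\mathbb Z$ to the exponents of a code that attains $\Recovery(n)$.
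\end{proof}

\noindent\textbf{\underline{What becomes simpler.}}
The proof has two steps. In the first (Lemma~\ref{lemma:system}), one use of the pigeonhole principle replaces both sumset inequalities and the passage to a cyclic group. In the second (Lemma~\ref{lemma:growth}), a greedy covering argument replaces the triangle removal lemma. It involves no regular pairs, counting lemma, energy or entropy. The only quantity that we track is the number of points in a union of rectangles.

\subsection{Related Work}
\label{subsec:related}

Rook Codes were introduced in~\cite{sl20,sfsl22}, and a threshold of $O(n^{\log_2 3})$ was obtained in~\cite{sfsl22}. Codes of other forms reach $2n-1$~\cite{lcc,csa}; see~\cite{cms23} for a comparison of encoding costs. We do not revisit that comparison or the upper bound of~\cite{cms23}.

The closest mathematical antecedent of our proof is the induced matching theorem of Ruzsa and Szemer\'edi~\cite{rs78}. The rectangles below are the vertex sets of induced matchings, written in different language, and our second step amounts to a direct proof of their theorem. Encoding an additive equation by translates in a graph also goes back to~\cite{rs78}. It was developed for general groups by Kr\'al', Serra and Vena~\cite{ksv09}, and it underlies~\cite{cms23}.

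Two ingredients of the second step are borrowed. Partitioning a set according to boundedly many witness sets, and repeating until a bounded quantity can grow no further, is the scheme of Szemer\'edi's proof of the regularity lemma~\cite{sz78}. Ignoring the classes that a matching meets sparsely is a step in the standard regularity proof of the induced matching theorem (see~\cite{ks96}).

Fox~\cite{fox11} proved the removal lemma without Szemer\'edi's lemma, by exposing nearly empty pairs of parts and measuring progress with an entropy function. His argument is related in spirit to ours. It is longer and gives a better bound (see Section~\ref{sec:discussion}). Among recent simplifications in this area, Lim's proof of Szemer\'edi's theorem~\cite{lim} goes through a removal-type statement, which is derived from a regularity lemma by an energy increment. Lewko~\cite{lewko} proves Roth's theorem by a Fourier-free density increment, for a single set of integers. What we believe to be new here is that the covered area alone can serve as the measure of progress, together with the use of a popular sum to remain inside $P+Q$.

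\subsection{Roadmap}
Section~\ref{sec:notation} sets up notation, and Section~\ref{sec:LB} contains the whole proof. Section~\ref{sec:discussion} comments on its scope and on the size of the bound.

\section{Notation}
\label{sec:notation}

For subsets $P,Q$ and an element $a$ of an abelian group, let $P+Q=\{p+q \mid p\in P,\ q\in Q\}$ and $P+a=P+\{a\}$. A \emph{rectangle} in $S\times S$ is a set $U\times V$ with $U,V\subseteq S$. Define the increasing sequence
$$\tau(0)=0,\qquad \tau(i+1)=5^{\tau(i)}.$$
Since $\tau(1)=1$, the inequality $n\le\tau(h+1)$ implies $\log^*n\le h$.

\begin{definition}
\label{def:system}
An \emph{$(\ell,n)$-system} on a finite set $S$ consists of rectangles $R_t=U_t\times V_t\subseteq S\times S$ for $t\in[\ell]$, each with $n$ \emph{marked} points, such that:
\begin{enumerate}
\item[(i)] no two marked points of $R_t$ agree in the first coordinate, and no two agree in the second;
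\item[(ii)] no marked point of $R_t$ belongs to $R_{t'}$ for any $t'\ne t$.
\end{enumerate}
For $T\subseteq[\ell]$, we write $W(T)=\bigcup_{t\in T}R_t$.
\end{definition}

\section{An $\omega(n)$ Lower Bound by Covering with Rectangles}
\label{sec:LB}

We recall the statement to be proved.

\ThmSumset*

Decodability is used only once, to produce a system with many rectangles.

\begin{lemma}
\label{lemma:system}
Let $P,Q$ be as in Theorem~\ref{thm:sumset}, and suppose that $|P+Q|\le Kn$. Then there is an $(\ell,n)$-system on $S=P+Q$ with $\ell\ge n/K$.
\end{lemma}

\begin{proof}
The $n^2$ pairs in $P\times Q$ have at most $Kn$ different sums. Hence some $s$ has $\ell\ge n/K$ different representations $s=a_t+b_t$, where $t\in[\ell]$, $a_t\in P$ and $b_t\in Q$. The elements $b_t$ are distinct, because $b_t$ determines $a_t$. Set
$$R_t=(P+b_t)\times(Q+a_t)\subseteq S\times S,$$
and mark in $R_t$ the points $(p_k+b_t,\ q_k+a_t)$ for $k\in[n]$. Condition~(i) is immediate. For~(ii), suppose that
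$$(p_k+b_t,\ q_k+a_t)=(p_i+b_{t'},\ q_j+a_{t'}).$$
Adding the two coordinates and cancelling $s$ gives $p_k+q_k=p_i+q_j$. Thus $i=k$ by Property~\ref{property:decodability}, so $b_t=b_{t'}$ and $t=t'$.
\end{proof}

\noindent\textbf{Overview:}
Suppose that we have chosen a few of the rectangles. Their sides cut $S\times S$ into cells, each of which is either fully covered or untouched. The marked points of all the other rectangles lie in untouched cells. We show that at least a third of these points lie in cells of which their own rectangle covers a constant fraction. Choosing one more rectangle for each such cell therefore covers $\Omega(n^2)$ new points, when $K$ is fixed and at most half of the rectangles have been chosen. This can happen only a bounded number of times, as the square has at most $K^2n^2$ points.

\begin{lemma}
\label{lemma:growth}
Consider an $(\ell,n)$-system on a set $S$ with $|S|\le Kn$, and let $m\ge0$ be an integer. For every $T\subseteq[\ell]$ with $|T|\le m$, there is $T'\subseteq[\ell]$ with $|T'|\le5^m$ and
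$$|W(T')|\ \ge\ |W(T)|+\frac{(\ell-m)\,n}{27K^2}.$$
\end{lemma}

\begin{proof}
Partition $S$ into at most $2^m$ \emph{row classes} according to membership in the sets $U_t$ with $t\in T$. Likewise, partition $S$ into at most $2^m$ \emph{column classes} using the sets $V_t$ with $t\in T$. A \emph{cell} is the product $X\times Y$ of a row class and a column class. There are at most $4^m$ cells, they partition $S\times S$, and each is either contained in $W(T)$ or disjoint from it. Call a cell \emph{good} if it is disjoint from $W(T)$ and some rectangle of the system contains at least a $1/(9K^2)$ fraction of its points.

Fix $t\in[\ell]\setminus T$. The row classes $X$ with $|X\cap U_t|<|X|/(3K)$ together contain at most $|S|/(3K)\le n/3$ elements of $U_t$. By~(i), at most $n/3$ marked points of $R_t$ have their first coordinate in such a class. The same holds for column classes and $V_t$. Hence at least $n/3$ marked points of $R_t$ lie in cells $X\times Y$ with
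$$|X\cap U_t|\ge\frac{|X|}{3K}\qquad\text{and}\qquad |Y\cap V_t|\ge\frac{|Y|}{3K}.$$
The cell of each of these points is good. Indeed, $R_t$ contains at least a $1/(9K^2)$ fraction of it, and it is disjoint from $W(T)$ because the marked point is outside $W(T)$ by~(ii).

There are at least $\ell-m$ choices of $t$, and by~(ii) different choices give different marked points. So the good cells contain at least $(\ell-m)n/3$ points in total. For each good cell, pick one rectangle that contains at least a $1/(9K^2)$ fraction of it, and add its index to $T$. The resulting set $T'$ has size at most $m+4^m\le5^m$. The good cells are disjoint from each other and from $W(T)$, so
\[
|W(T')|-|W(T)|\ \ge\ \frac1{9K^2}\cdot\frac{(\ell-m)\,n}{3}.\qedhere
\]
\end{proof}

It remains to iterate.

\begin{proof}[Proof of Theorem~\ref{thm:sumset}]
Let $K=|P+Q|/n\ge1$ and $h=\lfloor54K^5\rfloor$, and take the system on $S=P+Q$ given by Lemma~\ref{lemma:system}. We claim that
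\begin{equation}
\label{eq:tower}
n<2K\,\tau(h).
\end{equation}
Suppose instead that $\tau(h)\le n/(2K)$. Starting from $T=\emptyset$, apply Lemma~\ref{lemma:growth} successively with $m=\tau(0),\tau(1),\dots,\tau(h)$. In each round we have $\ell-m\ge n/(2K)$, so the number of covered points grows by at least $n^2/(54K^3)$. After these $h+1>54K^5$ rounds, more than $K^2n^2=|S\times S|$ points are covered, which is impossible. This proves~\eqref{eq:tower}.

By~\eqref{eq:tower}, any bound on $K$ gives a bound on $n$, which is the assertion that $|P+Q|=\omega(n)$. For the explicit form, note that $2K\le h\le\tau(h)$. Hence $n<\tau(h)^2\le5^{\tau(h)}=\tau(h+1)$, and so $\log^*n\le h\le54K^5$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof is complete, and nothing in it depends on the remarks that follow.

\medskip\noindent\textbf{Classical theorems contained in the argument.}
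If $A\subseteq\{1,\dots,N\}$ has no non-trivial three-term arithmetic progression, then $P=Q=A$, indexed in the same order, satisfies Property~\ref{property:decodability}, and $|P+Q|<2N$. Theorem~\ref{thm:sumset} then gives $|A|=o(N)$, which is Roth's theorem~\cite{roth}. Thus any self-contained proof of the lower bound has to prove Roth's theorem as well.

Also, neither Lemma~\ref{lemma:growth} nor the iteration uses addition. Consider a bipartite graph with at most $Kn$ vertices on each side, whose edges are partitioned into $\ell\ge n/K$ induced matchings of size $n$. Taking the endpoints of the $t$-th matching as $U_t$ and $V_t$, and its edges as the marked points, gives an $(\ell,n)$-system. So~\eqref{eq:tower} bounds $n$ in terms of $K$, which is the induced matching theorem of~\cite{rs78}.

\medskip\noindent\textbf{The size of the bound.}
Our explicit bound is not the best available. Fox~\cite{fox11} proved that if at least $\varepsilon N^2$ edges must be deleted to make an $N$-vertex graph triangle-free, then the graph has at least $\delta N^3$ triangles, where $1/\delta$ is a tower of twos of height $O(\log(1/\varepsilon))$. Given the system of Lemma~\ref{lemma:system}, take two copies of $S$ and one copy of $[\ell]$ as vertices. Join $t$ to $U_t$ in the first copy and to $V_t$ in the second, and join $x$ in the first copy to $y$ in the second whenever $(x,y)$ is marked. This graph has between $n$ and $3Kn$ vertices. It has exactly $\ell n$ triangles, which are edge-disjoint, and $n^2/K\le\ell n\le n^2$. Fox's theorem with $\varepsilon=1/(9K^3)$ then gives $n\le1/\delta$, and hence $|P+Q|\ge n\,2^{\Omega(\log^*n)}$. Both lower bounds remain far from the upper bound $ne^{O(\sqrt{\log n})}$ of~\cite{cms23}. In our proof, the tower comes from the exponential number of cells in Lemma~\ref{lemma:growth}.

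\end{document}
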